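# Limits of hidden convexity for separable quadratic problems with two quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable quadratic problem with one constraint can be solved through a second-order cone relaxation. We ask whether additional variables and conic constraints can restore this property when there are two constraints. We consider semidefinite relaxations that depend only on the constraints and are exact for every separable quadratic objective. For each $n\ge10$ we give a ball and an axis-parallel ellipsoid in $\mathbb R^n$ for which every such relaxation, however large, contains a matrix inequality of order greater than $n/6$. For each $n\ge 8$ we give an open set of pairs of axis-parallel ellipsoids for which, once a single sign constraint is added, no such relaxation exists.

*Keywords:* Quadratic problems; Hidden convexity; Trust region; Semidefinite representations

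## 1. Introduction

We study convex relaxations of the problem

$$
\min\{f_0(\mathbf y):\ f_1(\mathbf y)\le0,\ f_2(\mathbf y)\le 0\},\qquad f_j(\mathbf y)=e_j+\sum_{i=1}^n\big(q_{ji}y_i^2+d_{ji}y_i\big),\tag{1}
$$

and of the same problem with one additional linear constraint. Functions of this form are called *separable quadratics*. Every problem with two quadratic constraints and three simultaneously diagonalizable Hessians can be written as (1).

Replacing $y_i^2$ by a variable $z_i\ge y_i^2$ gives a second-order cone relaxation. With a single constraint, and under mild assumptions, this relaxation is exact [2,3,15]. With two constraints it may have a gap. Ben-Tal and den Hertog [2] and Locatelli [15] give conditions under which the gap vanishes, and related conditions appear in [10,14,20]. For some other feasible sets, a stronger relaxation removes the gap for all objectives. Examples are a ball with non-intersecting linear constraints [9,19] and the intersection of two balls [8]. Moreover, problems with a fixed number of quadratic constraints, one of them ellipsoidal, can be solved to any accuracy in polynomial time [4]. It is therefore natural to look for a stronger relaxation that makes the conditions of [2,15] unnecessary.

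To make the question precise, let $F$ be a compact feasible set. A *semidefinite relaxation* of $F$ is a set

$$
R=\{(\mathbf y,\mathbf z):\ \exists\,\mathbf s\ \text{ such that } \mathbf A_j(\mathbf y,\mathbf z,\mathbf s)\succeq0,\ j=1,\dots,J\}\tag{2}
$$

that contains the point $(\mathbf y,y_1^2,\dots,y_n^2)$ for every $\mathbf y\in F$. The *blocks* $\mathbf A_j$ are affine symmetric matrix functions with arbitrary real coefficients. The numbers of blocks and of auxiliary variables are finite but otherwise unrestricted. Second-order cone relaxations correspond to blocks of order at most two.

We call $R$ *exact* if it returns the true optimal value for every separable quadratic objective. Equivalently, $R$ equals

$$
C(F)=\operatorname{conv}\{(\mathbf y,y_1^2,\dots,y_n^2):\mathbf y\in F\}.
$$

Thus $R$ may depend on the constraints in any way, but not on the objective.

Our examples have variables $x,w_1,w_2,u\in\mathbb R$ and $\mathbf v\in\mathbb R^M$, and the strictly feasible constraints

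$$
\begin{aligned}
x^2+\|\mathbf v\|^2+w_1^2+w_2^2-2w_1+u^2+u&\le0,\\
x^2+2\|\mathbf v\|^2+w_1^2+w_2^2-3w_1+w_2+u^2+u&\le0 .
\end{aligned}\tag{3}
$$

These describe a ball and an axis-parallel ellipsoid. We prove two results.

* Delete the variable $u$ and let $n=M+3\ge10$. Then every exact semidefinite relaxation has a block of order at least $\lfloor (n+8)/6\rfloor$ (Theorem 4.1). Hence neither second-order cones nor blocks of any fixed order suffice for (1), however many are used.
* Add the constraint $u\ge0$ and let $n=M+4\ge8$. Then there is no exact semidefinite relaxation. This remains true under all small separable perturbations of the two quadratic constraints (Theorem 5.1).

Lower bounds on block order were introduced by Fawzi [11] and Averkov [1]. Convex semialgebraic sets without semidefinite representations were first found by Scheiderer [17], and further examples appear in [7,12]. Those results use large spaces of polynomials, such as all quadratic forms. The set $C(F)$ has no cross terms and only $2n$ coordinates. Lower bounds for the hull of $(\mathbf y,\mathbf y\mathbf y^T)$ do not pass to this projection, as the case of a single ball shows. We obtain the required freedom from rational approximation of the square root.

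Section 2 translates exactness into a statement about sums of squares. Section 3 constructs objectives with very flat global minima. Sections 4 and 5 prove the two theorems.

The results also apply to the robust problems that motivate [2]. The robust counterpart of a separable quadratic inequality with uncertainty set $F$ requires membership in the cone of separable quadratics nonnegative on $F$. By duality, this cone needs the same block order as $C(F)$; see [18, Section 1].

## 2. Exact relaxations and sums of squares

We use the following standard facts about semialgebraic sets and functions [6].

* Selections from semialgebraic families of nonempty sets can be made semialgebraically.
* A semialgebraic function is analytic on a dense open set, and a semialgebraic set with empty interior is nowhere dense.
* A semialgebraic function of one variable has a convergent Puiseux expansion at $0^+$.
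* The implicit function theorem holds for *Nash* functions, that is, analytic semialgebraic functions.

The next lemma is a form of the factorization theorem of [13], used in a similar way in [12,17]. Let $F$ be a compact feasible set as above. Let $X\ne\emptyset$ be the subset of $F$ on which both quadratic constraints are active.

**Lemma 2.1.** *Suppose that $F$ has an exact relaxation with blocks of order at most $r$. Then there are finitely many vector spaces of bounded semialgebraic functions on $X$, each of dimension at most $r$, with the following property. Every separable quadratic that is nonnegative on $X$ is a sum of squares $h^2$ on $X$, with each $h$ in one of these spaces.*

**Proof.** Requiring the two linearized constraints to hold with equality in (2) gives $C(X)$. Hence $C(X)$ is the projection of a set $S$ defined by linear equations and the inequalities $\mathbf A_j\succeq0$. Restrict to the affine hull of $S$, and compress each $\mathbf A_j$ to its range at a relative interior point of $S$. This gives a strictly feasible description of $S$ without increasing the block orders.

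Let $f\ge0$ on $X$. Its linearization is nonnegative on $S$. By semidefinite duality, it equals $\beta+\sum_j\operatorname{tr}(\mathbf B_j\mathbf A_j)$ on $S$, with $\beta\ge0$ and $\mathbf B_j\succeq0$.

Select semialgebraically a point of $S$ above each $(\mathbf y,y_1^2,\dots,y_n^2)$, $\mathbf y\in X$. Let $\mathbf R_j(\mathbf y)$ be the square root of $\mathbf A_j$ at that point. Then

$$
f(\mathbf y)=\beta+\sum_j\|\mathbf B_j^{1/2}\mathbf R_j(\mathbf y)\|_F^2 .
$$

Take the space of constants and, for each column of each $\mathbf R_j$, the span of its entries. Since $f$ is bounded, only the bounded functions in these spaces are needed. □

## 3. Objective functions with very flat minima

For $\varepsilon\ge0$ define

$$
g_1=x^2+u-(w_1+w_2)+\varepsilon^2(u^2+w_1^2+w_2^2),\qquad g_2=\|\mathbf v\|^2-(w_1-w_2).\tag{4}
$$

The constraints (3) are $g_1+g_2\le0$ and $g_1+2g_2\le0$ with $\varepsilon=1$. Both are active exactly when $g_1=g_2=0$. For $\varepsilon>0$, the scaling

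$$
(x,\mathbf v,\mathbf w,u)\mapsto(\varepsilon x,\varepsilon\mathbf v,\varepsilon^2\mathbf w,\varepsilon^2u)\tag{5}
$$

carries the instance with parameter $\varepsilon$ to (3). It preserves separable quadratics and exact relaxations.

For $\lambda=(a,b,\mathbf c,\mathbf t)\in\mathbb R^{2M+2}$ with $\mathbf t>0$, consider the separable objective

$$
f_\lambda=w_1^2-w_2^2+a+bx^2-x+\sum_{m=1}^M(t_mv_m^2-2c_mv_m).
$$

Where $g_1=g_2=0$, factoring $w_1^2-w_2^2$ gives

$$
f_\lambda=G_\lambda(x,\mathbf v)+\big(u+\varepsilon^2(u^2+w_1^2+w_2^2)\big)\|\mathbf v\|^2,\tag{6}
$$

with

$$
G_\lambda=\sum_m(x^2+t_m)\Big(v_m-\frac{c_m}{x^2+t_m}\Big)^2+\varphi_\lambda(x),\qquad
\varphi_\lambda(x)=a+bx^2-x-\sum_m\frac{c_m^2}{x^2+t_m}.
$$

We call the curve $v_m=c_m/(x^2+t_m)$ the *valley* of $G_\lambda$. Along it, $G_\lambda=\varphi_\lambda$. The following version of the classical Hermite–Biehler theorem lets us prescribe the zeros of $\varphi_\lambda$.

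**Lemma 3.1.** *Let $P$ be a real polynomial of degree $2M+2$ whose roots all have positive real part and whose coefficient of $x^{2M+1}$ is $-1$. Then $P/\prod_m(x^2+t_m)=\varphi_\lambda$ for some $\lambda$ with $b>0$, $\mathbf c>0$ and distinct $t_m>0$.*

**Proof.** The leading coefficient $b$ of $P$ is positive, because the roots sum to $1/b$. Write $P(x)=E(x^2)-xO(x^2)$, where $O$ is monic of degree $M$. For $\operatorname{Re}x>0$ we have $|P(-x)|>|P(x)|$. Hence the odd function

$$
Z(x)=\frac{E(x^2)}{xO(x^2)}=\frac{P(-x)+P(x)}{P(-x)-P(x)}
$$

has positive real part in the right half-plane. Its poles are therefore imaginary and simple, with positive residues. The fraction has no cancellation, since $P(x)$ and $P(-x)$ are coprime. Thus $O(x^2)=\prod_m(x^2+t_m)$ with distinct $t_m>0$, and

$$
Z(x)=bx+\frac{\kappa_0}{x}+\sum_m\frac{\kappa_mx}{x^2+t_m},\qquad \kappa_m>0 .
$$

So $P(x)/O(x^2)=xZ(x)-x$ has the required form, with $c_m^2=\kappa_mt_m$. □

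Fix $k\ge2$ with $M\ge2k-2$. Apply the lemma to the appropriate positive multiple of

$$
(x-1)^{2k}(x^2-2x+2)^{M+1-k},
$$

and call the resulting parameter $\lambda^0$. Then $G_{\lambda^0}$ is nonnegative and has a single zero $(1,\mathbf v^0)$, with $\mathbf v^0>0$. Along the valley this zero has order $2k$.

We next show that such a zero can be placed at every nearby point. Put $\rho=x^2$ and $\tau_m^0=1/(1+t_m^0)$. For $\omega=(\rho,\mathbf v,\boldsymbol\tau)$ near $\omega^0=(1,\mathbf v^0,\boldsymbol\tau^0)$, define $\lambda(\omega)$ by

$$
t_m=1/\tau_m-\rho,\qquad c_m=v_m/\tau_m,\tag{7}
$$

with $a,b$ chosen so that $\rho'\mapsto\varphi_\lambda(\sqrt{\rho'})$ and its derivative vanish at $\rho$. Then $\lambda(\omega^0)=\lambda^0$, and the valley of $G_{\lambda(\omega)}$ passes through $(\sqrt\rho,\mathbf v)$. The higher derivatives of this function at $\rho$ are

$$
K_i(\omega)=-\frac{d^i\sqrt\rho}{d\rho^i}-(-1)^i\,i!\sum_mv_m^2\tau_m^{\,i-1},\qquad i\ge2.\tag{8}
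$$

Let $W$ be the set of solutions of $K_2=\dots=K_{2k-1}=0$ in a sufficiently small open ball around $\omega^0$.

**Lemma 3.2.** *On $W$, the gradients $\nabla_{\boldsymbol\tau}K_2,\dots,\nabla_{\boldsymbol\tau}K_{2k-1}$ are linearly independent. Thus $W$ is a manifold, and its projection to $(\rho,\mathbf v)$ is a submersion with fibers of dimension $M-2k+2$. For $\omega\in W$ we have $G_{\lambda(\omega)}\ge0$ and $K_{2k}(\omega)\neq0$.*

**Proof.** Up to nonzero row and column factors, the gradients form the Vandermonde matrix $(\tau_m^{\,j})_{0\le j\le 2k-3}$. It has $M\ge2k-2$ distinct nodes, which proves independence.

For $\omega\in W$, the polynomial $\varphi_{\lambda(\omega)}\prod_m(x^2+t_m)$ has degree $2M+2$ and is divisible by $(x-\sqrt\rho)^{2k}$. The quotient is close to a positive multiple of $(x^2-2x+2)^{M+1-k}$, so it is positive on $\mathbb R$. This gives the last two claims. □

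## 4. The case of two quadratic constraints

In this section the variable $u$ is deleted, and $F\subset\mathbb R^{M+3}$ is defined by (3). We first transfer Lemma 2.1 to the limit $\varepsilon=0$. Fix a bounded open box $\Omega$ containing $(1,\mathbf v^0)$.

**Lemma 4.1.** *Suppose that $F$ has an exact relaxation with blocks of order at most $r$. Then there are finitely many spaces of semialgebraic functions on $\Omega$, each of dimension at most $r$, such that every nonnegative $G_\lambda$ is, on $\Omega$, a sum of squares of members of these spaces.*

**Proof.** For small $\varepsilon>0$ and $p=(x,\mathbf v)\in\Omega$, the equations $g_1=g_2=0$ reduce to a quadratic equation in $w_1+w_2$. Its smaller root gives a solution $\mathbf w_\varepsilon(p)$ that is uniformly bounded and semialgebraic in $(\varepsilon,p)$. Pull back each space $U$ of Lemma 2.1 through the map $p\mapsto(\varepsilon p,\varepsilon^2\mathbf w_\varepsilon(p))$. This gives a space $U_\varepsilon$ of bounded functions on $\Omega$.

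Let $G_\lambda\ge0$. By (6), $f_\lambda\ge0$ wherever $g_1=g_2=0$. By (5) and Lemma 2.1, $f_\lambda(p,\mathbf w_\varepsilon(p))$ is a sum of squares from the spaces $U_\varepsilon$. At most $r$ squares from each space are needed. By (6), this sum converges uniformly to $G_\lambda$ as $\varepsilon\to0$.

The dimension $d\le r$ of $U_\varepsilon$ is constant for small $\varepsilon$. Given a basis $h_1,\dots,h_d$, choose $p_1,\dots,p_d\in\Omega$, semialgebraically in $\varepsilon$, so that $|\det(h_i(p_j))|$ is at least half its supremum. Let $e_{j,\varepsilon}$ be the basis with $e_{j,\varepsilon}(p_i)=\delta_{ij}$. By Cramer's rule, $|e_{j,\varepsilon}|\le2$ on $\Omega$. Hence the pointwise limits $e_j=\lim_{\varepsilon\to0}e_{j,\varepsilon}$ exist and are semialgebraic. They do not depend on $\lambda$.

Every $h\in U_\varepsilon$ equals $\sum_jh(p_j)e_{j,\varepsilon}$. The coefficients of the squared functions are therefore bounded, and they converge along a sequence $\varepsilon\to0$. The spaces $\operatorname{span}(e_1,\dots,e_d)$ have the required property. □

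A zero of order $2k$ along a valley forces some squared function to vanish there to order exactly $k$. If the zero could slide along a fixed valley, differentiation would give functions of orders $k-1,\dots,0$ in the same space. Here, however, the valley changes when the zero moves. We show that, when $M$ is large, the change can be chosen so that it does not affect the first $k-1$ derivatives of the squared function. The dimension count used for this is of the kind introduced by Birch [5].

**Theorem 4.1.** *Let $n=M+3\ge10$, and let $F\subset\mathbb R^n$ be defined by (3) with $u$ deleted. Every semidefinite relaxation of $F$ that is exact for all separable quadratic objectives has a block of order at least $\lfloor(n+8)/6\rfloor$.*

**Proof.** Let $k=\lfloor(n+2)/6\rfloor$, so that $k\ge2$ and $M\ge6k-5$. Suppose that all blocks have order at most $k$, and take the spaces of Lemma 4.1. Regard their members as functions of $(\rho,\mathbf v)$ near $(1,\mathbf v^0)$. The projection of $W$ is an open map. We may therefore replace $W$ by a nonempty open semialgebraic subset over which all these functions are analytic.

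Consider the vector field

$$
T=\partial_\rho-\sum_mv_m\tau_m\,\partial_{v_m}-\sum_m\tau_m^2\,\partial_{\tau_m}.
$$

It annihilates the quantities $t_m$ and $c_m$ in (7). Its trajectories therefore project onto valleys, and $TK_i=K_{i+1}$. For a function $h(\rho,\mathbf v)$, the derivative $T^ih$ is a polynomial of degree at most $i$ in $\boldsymbol\tau$.

Say that $h$ has *order $\ell$ at $\omega$* if $T^ih(\omega)=0$ for $i<\ell$ and $T^\ell h(\omega)\ne0$. For one of our spaces $U$, let $W_\ell$ be the semialgebraic set of $\omega\in W$ at which some $h\in U$ has order $\ell$.

By Lemmas 3.2 and 4.1, $G_{\lambda(\omega)}$ is a sum of squares and has order $2k$ at $\omega$. So one of the squared functions has order $k$. There are finitely many spaces, so we can fix $U$ for which $W_k$ has nonempty interior in $W$.

Call $\omega\in W$ *exceptional* if there are $h\in U$ and real numbers $\alpha_i,\beta_i$ such that, at $\omega$,

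$$
\nabla_{\boldsymbol\tau}K_{2k-1}=\sum_{i=2}^{2k-2}\alpha_i\nabla_{\boldsymbol\tau}K_i+\sum_{i=1}^{k-1}\beta_i\nabla_{\boldsymbol\tau}T^ih.\tag{9}
$$

Fix $(\rho,\mathbf v)$ and $(h,\alpha,\beta)$. By (8), the $m$-th equation of (9) expresses $\tau_m^{2k-3}$ as a polynomial in $\boldsymbol\tau$ of total degree at most $2k-4$. Such a system has finitely many solutions, because the monomials with all exponents below $2k-3$ span its quotient ring.

The parameters $(h,\alpha,\beta)$ range over a space of dimension at most

$$
k+(2k-3)+(k-1)=4k-4<M-2k+2 .
$$

Thus, in each fiber of $W$, the exceptional points have smaller dimension than the fiber. The exceptional set is semialgebraic, so it is nowhere dense in $W$.

We claim that if $1\le\ell\le k$ and $W_\ell$ contains a nonempty open set $\mathcal O$, then $W_{\ell-1}$ contains a nonempty open subset of $\mathcal O$. Shrink $\mathcal O$ so that it has no exceptional points and carries an analytic selection $\omega\mapsto h_\omega\in U$ of functions of order $\ell$.

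Fix $\omega\in\mathcal O$ and put $h=h_\omega$. Since (9) has no solution, there is a vector $Y$ in the $\boldsymbol\tau$ directions such that, at $\omega$,

$$
YK_i=0\ \ (2\le i\le2k-2),\qquad YK_{2k-1}=-K_{2k},\qquad YT^ih=0\ \ (0\le i\le k-1).
$$

Then $(T+Y)K_i=0$ for $2\le i\le2k-1$, so $T+Y$ is tangent to $W$ at $\omega$. Let $h'\in U$ be the derivative of the selection in this direction. Differentiating the identities $(T^ih_\omega)(\omega)=0$ gives

$$
T^ih'(\omega)=-T^{i+1}h(\omega),\qquad 0\le i\le\ell-1 .
$$

Hence $h'$ has order $\ell-1$ at $\omega$, which proves the claim.

Applying the claim $k$ times gives a point at which $U$ contains functions of all the orders $0,1,\dots,k$. These functions are linearly independent, contradicting $\dim U\le k$. □

## 5. The case of an additional linear constraint

We now restore $u$ and impose $u\ge0$. The argument rescales a sum of squares at a generic point, as in [12,17]. Our point lies on the boundary $u=0$, so we must also allow fractional powers of $u$, much as in [7]. The following polynomial will be the limit of the rescaling. Write $\chi(\xi)=\xi^3-\xi$.

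**Lemma 5.1.** *Let $A,B,\kappa>0$. For no integer $N\geq1$ is*

$$
H(\xi,\eta)=A\chi(\xi)^2+B(1-\xi)\eta+\kappa\eta^2
$$

*a sum of squares of polynomials in $\xi$ and $\sigma=\eta^{1/N}$.*

**Proof.** Suppose that $H=\sum_jh_j^2$. Give $\xi$ weight $1$ and $\sigma$ weight $3/N$. Then $H$ has weighted degree $6$, so every $h_j$ has weighted degree at most $3$.

Each $h_j(\xi,0)$ vanishes at $0,\pm1$ and hence equals $\alpha_j\chi$, where $\sum_j\alpha_j^2=A$. The polynomial $h=\sum_j\alpha_jh_j/\sqrt A$ satisfies $h^2\le H$ and has the form

$$
h=\sqrt A\,\chi+\sum_{i=1}^N\pi_i(\xi)\sigma^i,
$$

where $\deg\pi_i\le2$ and $\pi_N$ is constant.

Suppose that the first nonzero $\pi_i$ has $i<N$. Dividing $h^2-H\le0$ by $\sigma^i$ and letting $\sigma\to0^+$ gives $\chi\pi_i\le0$ on $\mathbb R$. Then $\pi_i$ vanishes at the three simple roots of $\chi$, which is impossible.

Hence $h=\sqrt A\chi+\pi_N\eta$. The same limit with $i=N$ gives $B(1-\xi)-2\sqrt A\,\pi_N\chi(\xi)\ge0$ on $\mathbb R$. This is impossible too, because the polynomial has odd degree. □

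We also need Puiseux's theorem with parameters [16], in the following form. Let $h$ be a bounded semialgebraic function on $\mathcal B\times(0,u_0)$, where $\mathcal B$ is an open ball. Then, for all $p$ in a dense open subset of $\mathcal B$, there is an integer $N\ge1$ such that $h(p',\sigma^N)$ agrees, for $\sigma>0$, with an analytic function of $(p',\sigma)$ near $(p,0)$.

**Theorem 5.1.** *Let $n=M+4\ge8$. Let $F\subset\mathbb R^n$ be defined by $u\ge0$ and two separable quadratic inequalities whose coefficients are sufficiently close to those of (3). Then no semidefinite relaxation of $F$ is exact for all separable quadratic objectives.*

**Proof.** Let $\theta$ denote the coefficients of an arbitrary pair $(g_1,g_2)$ of separable quadratics. Associate with it the constraints $g_1+g_2\le0$, $g_1+2g_2\le0$, $u\ge0$, and the set

$$
X_\theta=\{g_1=g_2=0,\ u\ge0\}.
$$

Let $\theta_\varepsilon$ be the pair (4). By the scaling (5), it suffices to treat all $\theta$ near $\theta_\varepsilon$ for one $\varepsilon>0$. We use Section 3 with $k=3$.

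*Step 1: local reduction.* Let $\mathbf y^0$ be the point of $X_{\theta_0}$ with $(x,\mathbf v,u)=(1,\mathbf v^0,0)$. Near $\mathbf y^0$, and for $\theta$ near $\theta_0$, the two equations determine $\mathbf w$ as a Nash function of $(x,\mathbf v,u,\theta)$. Substitute this function into $f_\lambda$. At $\theta_0$ the result is $G_\lambda+u\|\mathbf v\|^2$, which has positive definite Hessian in $\mathbf v$.

For $(x,u,\lambda,\theta)$ near $(1,0,\lambda^0,\theta_0)$ there is therefore a unique minimizer $\bar{\mathbf v}(x,u;\lambda,\theta)$ near $\mathbf v^0$. Let $\Phi(x,u;\lambda,\theta)$ be the minimum value. Both functions are Nash. At $(\lambda^0,\theta_0)$,

$$
\Phi(x,0)=\varphi_{\lambda^0}(x),\qquad \partial_u\Phi(x,0)=\sum_m\frac{c_m^2}{(x^2+t_m)^2}.
$$

Hence $\partial_x^6\Phi>0$ and $\partial_x\partial_u\Phi<0$ at $(1,0)$. We can thus choose a small open box $V$ around $\mathbf y^0$, a compact neighborhood $\Lambda$ of $\lambda^0$, a neighborhood $\Theta$ of $\theta_0$ and a constant $L$, so that the reduction is valid in $V$ and

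$$
\frac{\partial_x^6\Phi}{6!}\ge \frac1L,\qquad \frac1L\le-\partial_x\partial_u\Phi\le L,\qquad|\partial_u\Phi|,\ |\partial_u^2\Phi|\le L.\tag{10}
$$

The functions $G_\lambda$ are uniformly coercive near $\lambda^0$, and $G_{\lambda^0}$ has only one zero. After shrinking $\Lambda$, we have $G_\lambda>0$ outside the projection of $V$ to $(x,\mathbf v)$ for all $\lambda\in\Lambda$.

*Step 2: three nearby minimizers.* Given $(x_0,\mathbf v_0,\delta,\theta)$, impose the following $M+6$ equations on $\lambda$:

* $\bar{\mathbf v}(x_0,0;\lambda,\theta)=\mathbf v_0$;
* the successive divided differences of $\Phi(\cdot,0)$, of orders $0,\dots,5$, vanish at the nodes $x_0,x_0,x_0-\delta,x_0-\delta,x_0+\delta,x_0+\delta$.

These equations are Nash, and $\lambda^0$ solves them at $(1,\mathbf v^0,0,\theta_0)$. Their Jacobian in $\lambda$ is surjective there. To see this, use $\varphi_\lambda(1)$, $\varphi_\lambda'(1)$, $v_m=c_m/(1+t_m)$ and $\tau_m=1/(1+t_m)$ as coordinates for $\lambda$. Up to an invertible linear transformation, the equations prescribe the first $M+2$ coordinates and $K_2,\dots,K_5$. Surjectivity then follows from Lemma 3.2.

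We obtain a Nash solution $\lambda(x_0,\mathbf v_0,\delta,\theta)\in\Lambda$. It is defined for $(x_0,\mathbf v_0)$ in a small ball $\mathcal B$ around $(1,\mathbf v^0)$, for small $\delta$, and for $\theta$ in a possibly smaller $\Theta$.

*Step 3: positivity outside $V$.* Let $\varepsilon>0$ be small, so that $\theta_\varepsilon\in\Theta$. We show that $f_\lambda>0$ on $(X_{\theta_\varepsilon}\setminus V)\cap\{u=0\}$ for all $\lambda\in\Lambda$.

If $(x,\mathbf v)$ lies outside the projection of $V$, this follows from (6). Otherwise $w_1+w_2$ must be the larger root of its quadratic equation, so $w_1+w_2\ge\varepsilon^{-2}$. Since $\mathbf v$ is bounded away from $\mathbf 0$ on $V$, (6) again gives $f_\lambda>0$ for small $\varepsilon$.

Fix such an $\varepsilon$. The sets $X_\theta$ are uniformly bounded for $\theta$ near $\theta_\varepsilon$, so this positivity persists for all such $\theta$. Fix one of them. By compactness, for all sufficiently large $\mu$,

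$$
f_\lambda+\beta u+\mu u^2\ge0\quad\text{on }X_\theta\setminus V,\qquad\lambda\in\Lambda,\ |\beta|\le L.\tag{11}
$$

*Step 4: a family of valid inequalities.* Suppose that an exact relaxation exists. Let $U$ be the sum of the spaces in Lemma 2.1, and regard its members as functions of $(x,\mathbf v,u)$ in $V$. Choose $(x_0,\mathbf v_0)\in\mathcal B$ and $N$ so that, for $u>0$, all members of $U$ are analytic functions of $(x,\mathbf v,u^{1/N})$ near $(x_0,\mathbf v_0,0)$.

Put $\lambda_\delta=\lambda(x_0,\mathbf v_0,\delta,\theta)$ and $\Phi_\delta=\Phi(\cdot,\cdot\,;\lambda_\delta,\theta)$. For $\delta>0$ define the separable quadratic

$$
f^\delta=f_{\lambda_\delta}-\partial_u\Phi_\delta(x_0+\delta,0)\,u+\kappa\delta^{-4}u^2 .
$$

Write $x=x_0+\delta\xi$. By Step 2, the interpolation remainder formula and Taylor's formula, the minimum of $f^\delta$ over $\mathbf v$ in $X_\theta\cap V$ equals

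$$
A\delta^6\chi(\xi)^2+B\delta(1-\xi)u+(\kappa\delta^{-4}+D)u^2.\tag{12}
$$

Here $A,B,D$ are continuous functions of $(x,u,\delta)$, including at $\delta=0$. By (10), they satisfy $A\ge1/L$, $1/L\le B\le L$ and $|D|\le L$.

Fix $\kappa\ge L^3+L$ and let $\delta\le1$. For $\xi\le1$, all terms of (12) are nonnegative. For $\xi>1$ we have $\chi(\xi)\ge2(\xi-1)$, so (12) is at least

$$
\frac4L\delta^6(\xi-1)^2-L\delta(\xi-1)u+L^3\delta^{-4}u^2\ \ge\ 0 .
$$

Together with (11), this proves that $f^\delta\ge0$ on $X_\theta$ for small $\delta>0$.

*Step 5: passage to the limit.* By Lemma 2.1, $f^\delta=\sum_{j=1}^{\dim U}h_{j,\delta}^2$ with $h_{j,\delta}\in U$. Choose the coefficients of the $h_{j,\delta}$ in a fixed basis semialgebraically in $\delta$. After replacing $N$ by a multiple, they are convergent Laurent series in $\delta^{1/N}$.

For fixed $\xi\in\mathbb R$ and $\eta>0$, evaluate at

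$$
x=x_0+\delta\xi,\qquad u=\delta^5\eta,\qquad\mathbf v=\bar{\mathbf v}(x,u;\lambda_\delta,\theta).
$$

By (12), $\delta^{-6}f^\delta$ tends to a polynomial $H(\xi,\eta)$ of the form in Lemma 5.1.

The vector $\mathbf v$ is a convergent power series in $\delta$, $\delta\xi$ and $\delta^5\eta$, with constant term $\mathbf v_0$. Hence each $\delta^{-3}h_{j,\delta}$ is a convergent Laurent series in $\delta^{1/N}$ whose coefficients are polynomials in $\xi$ and $\eta^{1/N}$. This series stays bounded as $\delta\to0$, so it tends to its constant coefficient. Thus $H$ is a sum of squares of polynomials in $\xi$ and $\eta^{1/N}$, contradicting Lemma 5.1. □

In particular, on these instances no fixed level of the moment hierarchy is exact for all separable objectives. The proof uses only the set $X_\theta$, which does not change if $u\ge0$ is replaced by $g_1+g_2-u\le0$. The same conclusion therefore holds for some intersections of three axis-parallel ellipsoids.

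We have not determined whether two separable constraints alone always admit an exact semidefinite relaxation. By Theorem 4.1, any such construction must, in the worst case, use blocks whose order is linear in $n$.
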